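# ONE RELEASE TOO MANY: SHARP LIMITS OF BLACK-BOX PRIVACY FOR GENERATORS WITH A RANDOM PERIODIC BRANCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dimension-aware privacy bounds treat the hidden latent input of a generator as if it were noise on the output. We study how far this substitution can go. We take any real-analytic generator with $d$ latent and $k>d$ output coordinates, train it by DP–SGD on $n$ records with fixed hyperparameters, and add an independent, frozen, random periodic branch of frequency $\lambda$. Two sharp thresholds appear as $n,\lambda\to\infty$: a release count $m_*$, determined by the ranks of the generator's Jacobians, and the frequency scale $\lambda^d\asymp n^{k-d}$. Above this scale, for smooth losses and nondegenerate weights, the membership advantage of $m_*-1$ releases vanishes. Below it, when $m_*\ge2$, a single release retains a constant advantage against a full-batch gradient canary. At every frequency, $m_*$ exact releases determine all the hidden seeds. For linear heads and a class of deep tanh networks with $P$ trained parameters, $m_*=\lfloor P/(k-d)\rfloor+1$, and one extra release can raise the worst-case advantage from zero to the full value allowed by the accountant.

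## 1 INTRODUCTION

A generator trained with Differentially Private Stochastic Gradient Descent (DP–SGD) (Abadi et al., 2016) is often visible only through its samples. Since the latent seeds stay hidden, the samples may be much more private than the weights.

Ge et al. (2026) quantify this effect by Gaussianizing a scalar score of each sample. For $m$ releases they state a Gaussian DP envelope with parameter of order $\sqrt m/(n\sqrt{d_{\rm eff}})$. Here $d_{\rm eff}$ is an effective latent dimension computed from the loss path kernel, and the slack is small when $m\ll d_{\rm eff}$. They argue that vector outputs reduce to this scalar case. This suggests that latent randomness acts as output noise, and that leakage grows gradually with $m$.

We test this picture against an attacker who sees the complete outputs. We add to the generator a frozen branch that converts the seed into noise-like output. Two volume arguments restrict what any Lipschitz branch of this kind can do. We prove that a random periodic branch reaches both limits, and that privacy itself fails beyond them.

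Throughout, the generator is analytic, $k>d$, and the branch is independent of training. In asymptotic statements the architecture and hyperparameters are fixed while $n,\lambda\to\infty$. Our contributions are the following.

- **Amplification up to the last possible release.** Suppose that $\lambda^d\gg n^{k-d}$, the loss is smooth, and training ends at nondegenerate weights. Then $m_*-1$ releases are close in total variation to those of a decoder with independent noise, and the membership advantage vanishes (Theorem 1).
- **A matching frequency bound.** If $\lambda^d\ll n^{k-d}$, then $m<m_*$ releases retain at least a fraction $m(k-d)/P$ of the accountant's advantage, however large the dataset. This holds for a full-batch gradient canary and any nondegenerate initialization (Theorem 2).
- **A one-release cliff.** From $m_*$ exact releases the seeds can be recovered (Theorem 3). For linear heads, and for the tanh networks of §5 with generic initialization and small steps, the worst-case advantage at high frequency can jump from zero to the accountant's value between $m_*-1$ and $m_*$ releases (Corollary 1). In particular, complete outputs obey no general $\sqrt m$ composition law.

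## 2 RELATED WORK

### 2.1 Amplification by Synthetic Data

Pierquin et al. (2025) prove amplification for linear generators with hidden seeds, and show that it can vanish when the attacker chooses the seed. Pierquin et al. (2026) show that it survives unlimited release when the linear weights are bounded. Their no-amplification result sends both the release size and the weight norm to infinity. Our collapse occurs at a finite release size, with hidden seeds.

Min & Shen (2026) observe that the score bounds of Ge et al. (2026) leave attacks on full records open. For regular families with nonsingular Fisher information and bounded training time, they obtain a safe release size of order $n^2$. Our generators imitate a noisy decoder, yet their safe release size does not grow with $n$.

### 2.2 Identification from Finitely Many Samples

With known inputs, $2P+1$ generic evaluations identify a member of an analytic family (Sontag, 2002). Grohs & Trödler (2026) prove a full-rank theorem for tanh networks, which we use in §5. Our argument for unknown inputs follows the method of Sauer et al. (1991), in which a finite-dimensional random perturbation turns a dimension count into a proof. Identification gives only one side of a cliff, because unidentifiable weights can still leak membership. Theorem 2 shows that they sometimes do, and Theorem 1 shows when they do not.

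### 2.3 Smoothing and All-or-Nothing Phenomena

Arjovsky & Bottou (2017) emphasized that generators with few latent coordinates have singular output laws. Inverting a generator is a standard step in membership inference (Chen et al., 2020). Our second-moment estimate is a form of soft covering (Han & Verdú, 1993), and Lemma 4 is an elementary case of the convergence of image measures in variation (Alexandrova et al., 1999).

One-sample jumps are familiar from secret sharing (Shamir, 1979), where a designated secret is masked by construction. Theorem 1 covers all smooth losses and arbitrary analytic architectures, at nondegenerate weights.

## 3 PRELIMINARIES

### 3.1 $f$-Differential Privacy

The tradeoff curve $\mathcal T(\nu,\nu')(\alpha)$ is the least type-II error among level-$\alpha$ tests of $\nu$ against $\nu'$ (Dong et al., 2022). We write $G_\mu$ for the curve of $\mathcal N(0,1)$ against $\mathcal N(\mu,1)$. The *advantage* is
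$$d_{\rm TV}(\nu,\nu')=\max_\alpha\big(1-\alpha-\mathcal T(\nu,\nu')(\alpha)\big).$$
For $G_\mu$ it equals $a_\mu:=2\Phi(\mu/2)-1$. Neighboring datasets have $n$ records and differ in one.

### 3.2 Differentially Private Stochastic Gradient Descent

From a public $w_0\in\mathbb R^P$, DP–SGD draws Poisson batches $\mathcal B_t$ of rate $q$ and iterates
$$w_{t+1}=w_t-\frac{\eta_t}{qn}\Big(\sum_{x\in\mathcal B_t}\operatorname{clip}_C\nabla\ell(w_t;x)+\sigma C\zeta_t\Big),\qquad \zeta_t\sim\mathcal N(0,I),\quad 0\le t<T.$$
The positive numbers $T,q,\sigma,C,\eta_t$ do not depend on $n$.

For lower bounds we use gradient canaries (Nasr et al., 2021). The *canary setting* has $q=1$, $\eta_t=\eta$ and $\ell(w;x)=-\langle x,w\rangle$. The *canary pair* along a unit vector $e$ is $D_\pm=(\pm Ce,0,\dots,0)$. For this pair,
$$w_T=w_0+\xi/n,\qquad \xi\sim\mathcal N\big(\pm\tfrac{\mu}{2}\sigma_0e,\ \sigma_0^2I\big),\qquad \sigma_0=\eta\sigma C\sqrt T,\quad \mu=2\sqrt T/\sigma. \tag{1}$$
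The accountant's curve in this setting is $G_\mu$.

### 3.3 The Rank Profile

Let $g_w(z)\in\mathbb R^k$ be real-analytic in $(w,z)\in\mathbb R^P\times\mathbb R^d$, with codimension $c:=k-d\ge1$. Put $J(w,z)=\partial_wg_w(z)$. For $Z=(z_1,\dots,z_m)$, let $J_Z(w)$ be the $km\times P$ matrix that stacks the $J(w,z_i)$. We repeatedly use that a nonzero analytic function vanishes only on a null set.

**Definition 1** (Critical release size). *Let $r_m=\max_{w,Z}\operatorname{rank}J_Z(w)$, with $r_0=0$, and set*
$$m_*=\min\{m\ge1:r_m<cm\},\qquad m_\dagger=\min\{m:r_m=\max\nolimits_jr_j\}.$$
*A weight vector $w$ is* nondegenerate *if, for each $s<m_*$, some $s$-tuple $Z$ has $\operatorname{rank}J_Z(w)\ge cs$.*

Clearly $m_*\le\lfloor P/c\rfloor+1$, and the nondegenerate weights form an open set of full measure. At almost every $(w,Z)$, all subtuples attain their maximal rank. Submodularity of rank then gives $r_{m+1}+r_{m-1}\le2r_m$, so
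$$r_s\ge \tfrac sm\,r_m\qquad(0\le s\le m). \tag{2}$$

## 4 THE LIMITS OF PRIVACY AMPLIFICATION BY LATENT RANDOMNESS

### 4.1 Problem Definition and Assumptions

The deployed generator is
$$f_w(z)=g_w(z)+\phi(\theta(z)),\qquad \theta(z)=b+\lambda B\psi(z)\in\mathbb T^k,\qquad \mathbb T=\mathbb R/2\pi\mathbb Z,$$
where $\lambda>0$ and $\phi$ acts coordinatewise. The releases are $X_i=f_{w_T}(Z_i)$, with hidden independent seeds $Z_i\sim\mathcal N(0,I_d)$. The attacker sees $(b,B,X_1,\dots,X_m)$. We write $\operatorname{Adv}_m(D,D')$ for the advantage of this view.

**Assumption 1** (Generator). *The map $g$ is real-analytic, and $k>d\ge1$.*

**Assumption 2** (Frozen branch). *The activation $\phi$ is analytic, nonconstant and $2\pi$-periodic. The phase $b$ is uniform on $\mathbb T^k$, and $B$ has independent standard Gaussian entries. Both are independent of each other, of training and of the seeds. The vector $\psi(z)$ lists the monomials in $z$ of degree below $2m_*$.*

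**Assumption 3** (Smooth loss). *For every record $x$, the gradient $\nabla\ell(\cdot\,;x)$ is $L_\ell$-Lipschitz, with $L_\ell$ independent of $n$.*

One may take $\phi=\tau\sin$ with arbitrarily small $\tau>0$. Apart from analyticity, we use three properties of $\psi$:

- **(a)** $\|\psi(z)-\psi(z')\|\ge\|z-z'\|$.
- **(b)** Its values at up to $2m_*$ distinct points are linearly independent.
- **(c)** At up to $m_*$ distinct points, the matrices $B\,D\psi(z_i)$ can be prescribed arbitrarily by the choice of $B$.

Property (a) holds because $\psi$ contains the coordinates of $z$. Properties (b) and (c) are Lagrange and Hermite interpolation.

### 4.2 Two Obstructions to Gaussianization

We first record limits that apply to every Lipschitz branch.

**Proposition 1** (Necessary conditions). *Under Assumptions 1 and 3, replace $\phi\circ\theta$ by any locally Lipschitz map $F_n:\mathbb R^d\to\mathbb R^k$.*

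*(i) If $m\ge m_*$, the joint law of the releases is singular with respect to Lebesgue measure.*

*(ii) Let $q=1$. Suppose that $F_n$ is $O(\lambda)$-Lipschitz on each bounded set, where $\lambda\ge1$ and $\lambda^d=o(n^{k-d})$. Then the total variation distance from one release to any surrogates with uniformly bounded densities tends to $1$.*

*Proof.* (i) The pair $(w_T,Z)$ has a density. On an open set of full measure, $(w,Z)\mapsto(Z,(g_w(z_i))_i)$ has constant rank $md+r_m$, which is below $mk$ by (2). Its image there is a countable union of manifolds of that dimension. The releases lie in a locally Lipschitz image of this union, which is null in $\mathbb R^{mk}$.

(ii) By Assumption 3, $w_T$ is within $O_{\mathbb P}(1/n)$ of the bounded noiseless iterate. Cover a large ball of seeds by $O((\lambda n)^d)$ balls of radius $1/(\lambda n)$. With probability as close to one as desired, the release lies in a fixed union of $O((\lambda n)^d)$ balls of radius $O(1/n)$. Their total volume tends to zero. $\square$

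### 4.3 Amplification Above the Critical Frequency

The periodic branch attains both limits. We compare it with the noisy decoder
$$X_i^\circ=g_{w_T}(Z_i)+\phi(U_i),$$
where the $U_i$ are fresh independent uniform points of $\mathbb T^k$.

**Theorem 1** (Latent randomness acts as independent noise). *Under Assumptions 1–3, let $1\le m<m_*$ and $\lambda^d/n^{k-d}\to\infty$. Let $D_n$ be datasets for which $\operatorname{dist}(w_T,\mathcal K)\to0$ in probability, where $\mathcal K$ is a compact set of nondegenerate weights. Then*
$$d_{\rm TV}\big((b,B,X_1,\dots,X_m),\,(b,B,X_1^\circ,\dots,X_m^\circ)\big)\to0,$$
*and $\operatorname{Adv}_m(D_n,D_n')\to0$ for every choice of neighbors $D_n'$.*

*Proof Sketch.* A second-moment bound couples the two releases to within $o(1/n)$. At scale $1/n$, the last DP noise vector and small motions of the seeds together span all $km$ output directions. This smoothing turns closeness in distance into closeness in total variation. See Appendix A.2. $\square$

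**Remark.** *For $0<\kappa<1$, the activation $\phi(x)=\tau\Phi^{-1}\big(\tfrac12+\tfrac1\pi\arcsin(\kappa\sin x)\big)$ satisfies Assumption 2. As $\kappa\to1$, the law of $\phi(U_i)$ tends to $\mathcal N(0,\tau^2I)$ in total variation. The releases can therefore be brought arbitrarily close to those of a Gaussian decoder.*

### 4.4 Leakage Below the Critical Frequency

**Theorem 2** (No decay with dataset size). *Under Assumptions 1–2, in the canary setting with nondegenerate $w_0$, let $1\le m<m_*$, $\lambda\to\infty$ and $\lambda^d/n^{k-d}\to0$. Then some canary direction satisfies*
$$\liminf_{n\to\infty}\operatorname{Adv}_m(D_+,D_-)\ \ge\ \frac{m(k-d)}{P}\,a_\mu .$$

*Proof Sketch.* Near a typical output, the sheets of the range of $f_{w_0}$ are much more than $1/n$ apart, so projection finds the correct sheet. Each residual then reveals $k-d$ linear measurements of $n(w_T-w_0)$. See Appendix A.3. $\square$

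For $\lambda=n^\beta$ with $\beta>0$, Theorem 1 applies when $d>k/(1+\beta)$ and Theorem 2 when $d<k/(1+\beta)$. In this family the latent dimension acts through a threshold relative to the output dimension.

### 4.5 Failure of Composition Across Releases

**Theorem 3** (Recovery of the seeds). *Under Assumptions 1–2, fix any $n$ and $\lambda>0$, and any training algorithm whose output $w$ has a density. If $m\ge m_*$, the seeds are almost surely a fixed measurable function of the attacker's view. If also $m>m_\dagger$, so is the function $g_w$. In that case, for every pair of datasets, the view has the same tradeoff curve as the publication of $g_w$.*

*Proof Sketch.* A competing explanation that uses $j$ new seeds must satisfy $kj$ generic equations. By (2), it has fewer than $kj$ effective unknowns. Explanations that only permute the seeds are excluded separately. See Appendix A.4. $\square$

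**Corollary 1** (One-release cliff). *Under Assumptions 1–3, suppose that $m_*>m_\dagger\ge1$ and $\lambda^d/n^{k-d}\to\infty$. Suppose also that the closed ball of radius $C\sum_t\eta_t$ about $w_0$ contains only nondegenerate weights. Then*
$$\sup_{D\sim D'}\operatorname{Adv}_{m_*-1}(D,D')\to0 .$$
*In the canary setting, the tradeoff curve of $m_*$ releases for some canary pair converges pointwise to the accountant's curve $G_\mu$.*

*Proof.* Since $|\mathcal B_t|/(qn)\to1$ in probability, every sequence of datasets satisfies the hypothesis of Theorem 1 with $\mathcal K$ the given ball. This proves the first claim.

Since $w_0$ is nondegenerate and $m_*\ge2$, we can choose $z,x$ so that $e=J(w_0,z)^\top x$ is a unit vector. Use the canary pair along $e$. By Theorem 3 the attacker can compute $n\langle x,g_{w_T}(z)-g_{w_0}(z)\rangle$, which converges to $\langle e,\xi\rangle$. By (1), threshold tests give $\limsup\mathcal T\le G_\mu$. Post-processing gives $\mathcal T\ge G_\mu$. $\square$

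## 5 APPLICATIONS TO COMMON ARCHITECTURES

**Linear heads.** Let $g_W(z)=W\chi(z)$, where $W\in\mathbb R^{k\times h}$ and $\chi$ has $h$ linearly independent analytic components. Then $r_m=k\min(m,h)$ and every $W$ is nondegenerate. Moreover,
$$m_*=\lfloor P/(k-d)\rfloor+1>h=m_\dagger .$$
Corollary 1 therefore applies for every initialization and step size.

**The effective dimension does not locate the cliff.** For a loss $\langle x,g_W(z)\rangle$ with fixed $x\ne0$, the loss path kernel is proportional to $\langle\chi(z),\chi(z')\rangle$. The definition of Ge et al. (2026) then gives $d_{\rm eff}=\mathbb E\|\chi(Z)\|^2/\|\mathbb E\chi(Z)\|^2$. Adding a small constant vector to centered, square-integrable features makes this ratio arbitrarily large and leaves $m_*$ unchanged. So the releases can determine $W$ exactly while $m\ll d_{\rm eff}$.

**Deep tanh decoders.** Let $g$ be fully connected, with $L$ hidden tanh layers of width $h$ and an affine output layer. All weights and biases are trained. Put
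$$\bar m=h+1+\lceil h/k\rceil\big(d+1+(L-1)(h+1)\big).$$

**Proposition 2.** *If $\bar m\le P/(k-d)$, then $m_*=\lfloor P/(k-d)\rfloor+1>m_\dagger\ge1$. The condition holds whenever $k$ divides $h$.*

*Proof.* By Grohs & Trödler (2026, Theorem 1.3), the $P$ parameter derivatives are linearly independent functions under two conditions. Every hidden neuron must have nonzero incoming and outgoing weight vectors, and no two neurons of a layer may have the same incoming weights and bias up to sign.

Choose such a point with identity matrices between hidden layers. Connect each of the resulting $h$ chains to exactly one output, with at most $\lceil h/k\rceil$ chains per output. Each parameter derivative is then supported on one output coordinate, and each coordinate carries at most $\bar m$ of them. Evaluation at $\bar m$ generic points preserves their independence, so $r_{\bar m}=P$.

For $M=\lfloor P/c\rfloor\ge\bar m$, this gives $r_M=P\ge cM$ and $r_{M+1}=P<c(M+1)$. By (2), $m_*=M+1$. Finally, $\bar m=P/k$ when $k$ divides $h$. $\square$

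Corollary 1 applies to these networks for almost every $w_0$, once $C\sum_t\eta_t$ is small enough. This restriction does not change $\mu$. For example, a $20$–$400$–$784$ decoder has $P=322{,}784$, $\bar m=422$ and $m_*=423$. Its critical frequency is $n^{38.2}$, so the amplification regime of Theorem 1 is far out of practical reach.

## 6 CONCLUSION

For analytic generators with a random periodic branch and nondegenerate weights, latent randomness can replace output noise when $m<m_*$ and $\lambda^d\gg n^{k-d}$. No Lipschitz branch can Gaussianize more releases, or do so at a lower order of frequency under full-batch training. Because the advantage can jump from zero to the accountant's value in one release, even a perfect audit of $m$ complete outputs need not certify any amplification for $m+1$.

## REFERENCES

M. Abadi et al. Deep learning with differential privacy. *CCS*, 2016.

D. Alexandrova, V. Bogachev, A. Pilipenko. On the convergence of induced measures in variation. *Sbornik: Mathematics*, 1999.

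M. Arjovsky, L. Bottou. Towards principled methods for training generative adversarial networks. *ICLR*, 2017.

D. Chen, N. Yu, Y. Zhang, M. Fritz. GAN-Leaks: A taxonomy of membership inference attacks against generative models. *CCS*, 2020.

J. Dong, A. Roth, W. Su. Gaussian differential privacy. *JRSS B*, 2022.

Ge et al. Beyond worst-case: Dimension-aware privacy for black-box generative models. 2026.

P. Grohs, M. Trödler. Full rank and stable sampling of tanh networks. arXiv:2611.25867, 2026.

T. S. Han, S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inf. Theory*, 1993.

R. Min, X. Shen. Privacy and release size in synthetic data: Optimal disclosure power. arXiv:2612.18601, 2026.

M. Nasr, S. Song, A. Thakurta, N. Papernot, N. Carlini. Adversary instantiation: Lower bounds for differentially private machine learning. *IEEE S&P*, 2021.

C. Pierquin, A. Bellet, M. Tommasi, M. Boussard. Privacy amplification through synthetic data: Insights from linear regression. *ICML*, 2025.

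C. Pierquin, A. Bellet, M. Tommasi, M. Boussard. Privacy amplification persists under unlimited synthetic data release. arXiv:2602.04895, 2026.

R. Rado. A theorem on independence relations. *Quart. J. Math.*, 1942.

T. Sauer, J. Yorke, M. Casdagli. Embedology. *J. Stat. Phys.*, 1991.

A. Shamir. How to share a secret. *Commun. ACM*, 1979.

E. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.*, 2002.

## A PROOFS OF MAIN RESULTS

Constants $K$ may change from line to line and never depend on $n$ or $\lambda$. The torus carries its uniform probability measure.

### A.1 Common Tools

For $\vartheta=(\vartheta_1,\dots,\vartheta_m)\in(\mathbb T^k)^m$, define
$$M_i=\operatorname{diag}(\phi'(\vartheta_i))\,B\,D\psi(z_i),\qquad A(w,Z,\vartheta,B)=\big[\,J_Z(w)\ \big|\ \operatorname{diag}(M_1,\dots,M_m)\,\big].$$

**Lemma 1** (Surjectivity below $m_*$). *If $w$ is nondegenerate and $m<m_*$, then for almost every $(Z,\vartheta,B)$ the matrix $A$ has rank $km$ and each $M_i$ has rank $d$.*

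*Proof.* By analyticity, one example suffices. Choose distinct $z_i$ such that any $s$ of the blocks $J(w,z_i)$ have joint rank at least $cs$.

Rado's theorem (Rado, 1942) states that finitely many finite sets of vectors have linearly independent representatives if any $j$ of the sets span a space of dimension at least $j$. Apply it to the row sets of the blocks, each repeated $c$ times. This selects $c$ rows from each block, with all $cm$ selected rows independent.

Choose $\vartheta$ with no coordinate at a zero of $\phi'$. By (c), choose $B$ so that the columns of $M_i$ are the coordinate vectors of the $d$ unselected rows of block $i$. Each unselected row then has its own pivot, so $A$ has full row rank. $\square$

**Lemma 2** (Pairs of phases). *Each $\theta(z)$ is uniform. For $z\ne z'$, the pair $(\theta(z),\theta(z'))$ has density at most $1+K(\lambda\|z-z'\|)^{-k}$.*

*Proof.* Since $b$ is uniform, $\theta(z)$ is uniform and independent of $B$. The increment $\theta(z')-\theta(z)$ depends only on $B$. It is a wrapped $\mathcal N(0,s^2I_k)$ variable, with $s\ge\lambda\|z-z'\|$ by (a). Its Fourier series bounds its density by
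$$\sum_{\nu\in\mathbb Z^k}e^{-s^2\|\nu\|^2/2}\le1+Ks^{-k}.\qquad\square$$

### A.2 Proof of Theorem 1

**Lemma 3** (Coupling below scale $1/n$). *Let $(v_n)$ be a bounded sequence of weights, and put $\bar x_n(z,\vartheta)=g_{v_n}(z)+\phi(\vartheta)$. Suppose that $\lambda^d/n^c\to\infty$. Conditionally on $(b,B)$, one can couple $Z\sim\mathcal N(0,I_d)$ with $(Z^\circ,U)\sim\mathcal N(0,I_d)\otimes\operatorname{Unif}(\mathbb T^k)$ so that*
$$\|Z-Z^\circ\|+\operatorname{dist}(\theta(Z),U)+n\|\bar x_n(Z,\theta(Z))-\bar x_n(Z^\circ,U)\|\to0 \tag{3}$$
*in probability over all the randomness.*

*Proof.* Fix $\varepsilon>0$. Choose finitely many disjoint cells in $\mathbb R^d\times\mathbb T^k$, each of diameter at most $\varepsilon$, that carry mass at least $1-\varepsilon$ under $(Z^\circ,U)$. Each cell is the product of a box with $k$ arcs on which $|\phi'|$ is bounded away from zero. This is possible because $\phi'$ has finitely many zeros on $\mathbb T$.

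Tile $\mathbb R^k$ by cubes of side $\delta=\varepsilon/n$. Split each cell into pieces according to the cube containing $\bar x_n$. Since $\bar x_n$ is uniformly bounded on the cells, there are at most $K\delta^{-k}$ nonempty pieces.

For a piece $E$, let
$$p_E=\mathbb P\big((Z,\theta(Z))\in E\mid b,B\big),\qquad p_E^\circ=\mathbb P\big((Z^\circ,U)\in E\big).$$
Then $\mathbb Ep_E=p_E^\circ$. Each section $E_z=\{\vartheta:(z,\vartheta)\in E\}$ has measure at most $K\delta^k$. Lemma 2 therefore gives
$$\operatorname{Cov}\big(\mathbf 1\{\theta(z)\in E_z\},\mathbf 1\{\theta(z')\in E_{z'}\}\big)\le K\delta^k\min\Big\{1,\Big(\frac{\delta}{\lambda\|z-z'\|}\Big)^k\Big\}.$$
Because $k>d$, the integral of the minimum over $z'\in\mathbb R^d$ equals $K(\delta/\lambda)^d$. The seed density is bounded, so $\operatorname{Var}p_E\le K\delta^{k+d}\lambda^{-d}$. Hence
$$\mathbb E\sum_E|p_E-p_E^\circ|\le K\delta^{-k}\big(\delta^{k+d}\lambda^{-d}\big)^{1/2}=K\big(\delta^{-c}\lambda^{-d}\big)^{1/2}\to0 .$$

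Couple the piece labels maximally, using one extra label for the complement of the cells. With probability at least $1-\varepsilon-o(1)$, both points lie in the same piece. The expression in (3) is then at most $(2+\sqrt k)\varepsilon$. Letting $\varepsilon\to0$ sufficiently slowly completes the proof. $\square$

**Lemma 4** (Smoothing). *Let $Y$ be a nondegenerate Gaussian vector. If maps $H_n$ converge in $C^1$ on compact sets to a surjective linear map $A$, then $H_n(Y)\to AY$ in total variation.*

*Proof.* Choose a linear map $A'$ such that $(A,A')$ is invertible. On any fixed ball, $(H_n,A')$ is a diffeomorphism onto its image for large $n$. By change of variables, the images of the Gaussian measure restricted to this ball have densities that converge almost everywhere. They have equal mass, so Scheffé's lemma gives convergence in $L^1$. Project onto the first component and enlarge the ball. $\square$

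*Step 1 (Isolating the last noise vector).* Write $w_T=v+\xi/n$, where $\xi=-\eta_{T-1}\sigma C\zeta_{T-1}/q$. The vector $\xi$ has a fixed nondegenerate Gaussian law, and $v$, $\xi$ and $(b,B)$ are independent. Also $\operatorname{dist}(v,\mathcal K)\to0$ in probability. Condition on $v$. By convexity of total variation and compactness of $\mathcal K$, it suffices to treat deterministic sequences $v_n\to v_\infty\in\mathcal K$, along arbitrary subsequences of $n$.

*Step 2 (Coupling the seeds).* Given $(b,B)$, apply Lemma 3 independently to each release. Use the same $(b,B,Z^\circ,U)$ for every $n$, and draw $Z$ from its conditional law. Note that $(Z^\circ,U)$ is independent of $(b,B)$. After passing to a further subsequence, (3) holds almost surely for every release.

*Step 3 (Local smoothing).* Let $y_1,\dots,y_m$ be independent standard Gaussian vectors in $\mathbb R^d$, and put
$$\tilde X_i=f_{v_n+\xi/n}\Big(Z_i+\frac{y_i}{\lambda n}\Big),\qquad \tilde X_i^\circ=g_{v_n+\xi/n}(Z_i^\circ)+\phi\Big(U_i+\frac{B\,D\psi(Z_i^\circ)y_i}{n}\Big).$$
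Jointly with $(b,B)$, the vector $\tilde X$ is within $o(1)$ of $X$ in total variation, since only the variance of the seeds has changed. The vector $\tilde X^\circ$ has exactly the joint law of $X^\circ$, since $U$ is uniform.

Condition on $(b,B,Z,Z^\circ,U)$, and put $x_n^\circ=(\bar x_n(Z_i^\circ,U_i))_i$. Consider $H_n(\xi,y)=n(\tilde X-x_n^\circ)$. By (3), $H_n(0,0)\to0$. With $\tilde z_i=Z_i+y_i/(\lambda n)$, the derivatives of its $i$th block in $\xi$ and $y_i$ are
$$J(v_n+\xi/n,\tilde z_i)\qquad\text{and}\qquad \lambda^{-1}\partial_zg_{v_n+\xi/n}(\tilde z_i)+\operatorname{diag}\big(\phi'(\theta(\tilde z_i))\big)B\,D\psi(\tilde z_i).$$
Here $\lambda\to\infty$, and $\theta(\tilde z_i)-\theta(Z_i)=O(1/n)$ for bounded $y_i$. Hence $H_n\to A(v_\infty,Z^\circ,U,B)$ in $C^1$ on compact sets. Direct differentiation shows that $n(\tilde X^\circ-x_n^\circ)$ has the same limit.

By Lemma 1 this limit is almost surely surjective. By Lemma 4, the conditional total variation distance between $\tilde X$ and $\tilde X^\circ$ tends to zero almost surely. Dominated convergence proves the first claim of the theorem.

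*Step 4 (Neighboring datasets).* Run DP–SGD on $D_n$ and $D_n'$ with the same batches and noise. Clipping is $1$-Lipschitz and each batch has at most $n$ records, so
$$\|w_{t+1}-w'_{t+1}\|\le\Big(1+\frac{\eta_tL_\ell}{q}\Big)\|w_t-w_t'\|+\frac{2C\eta_t}{qn}.$$
Thus $\|w_T-w_T'\|\le K/n$, and the first claim also applies to $D_n'$.

Given $(w_T,w_T',Z)$, the two noisy-decoder laws are translates of the absolutely continuous law of $(\phi(U_i))_i$. The translations differ by $O_{\mathbb P}(1/n)$. Translation is continuous in $L^1$, so the expected distance between these laws tends to zero. The triangle inequality finishes the proof. $\square$

### A.3 Proof of Theorem 2

Write $f=f_{w_0}$ and $w_T=w_0+\xi/n$ as in (1). Evaluate $A$ and $M_i$ at $w_0$, the true seeds, and $\vartheta_i=\theta(Z_i)$.

*Step 1 (A good event).* For any nonzero tuple of integer vectors $(\nu_i)$, the matrix $\sum_i\nu_i\psi(Z_i)^\top$ is almost surely nonzero by (b). The Riemann–Lebesgue lemma in the variable $B$ gives the weak convergence
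$$\big(B,Z,(\theta(Z_i))_i\big)\Rightarrow(B,Z,U), \tag{4}$$
where $U$ is uniform and independent of $(B,Z)$.

Fix $\varepsilon>0$. By (4) and Lemma 1, there are $R,\kappa>0$ such that the following event $\mathcal G$ has probability at least $1-\varepsilon$ for large $n$, under both datasets:

- $\|B\|$, $\|\xi\|$ and all $\|Z_i\|$ are below $R$;
- every coordinate of every $\phi'(\theta(Z_i))$ exceeds $\kappa$ in absolute value;
- the $km$ singular values of $A$ and the $d$ singular values of each $M_i$ exceed $\kappa$.

The attacker chooses a measurable minimizer $\hat z_i$ of $\|X_i-f(z)\|$ over $\|z\|\le R$. On $\mathcal G$ we have $\|X_i-f(Z_i)\|\le K/n$, and therefore $\|f(\hat z_i)-f(Z_i)\|\le K/n$.

On $\mathcal G$, the map $y\mapsto f(Z_i+y/\lambda)$ has derivative $M_i+O(1/\lambda)$ at zero. Its second derivatives are uniformly bounded on the unit ball. So there is $\rho>0$ such that, for large $n$,
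$$\|f(Z_i+y/\lambda)-f(Z_i)\|\ge\kappa\|y\|/2\qquad(\|y\|\le2\rho). \tag{5}$$

*Step 2 (Finding the correct sheet).* Fix a $1/(\lambda n)$-net of the ball of radius $R$, with $O((\lambda n)^d)$ points. On $\mathcal G$, the map $f$ is $K\lambda$-Lipschitz on this ball. If $\|\hat z_i-Z_i\|>2\rho/\lambda$, then for large $n$ some net point $z'$ satisfies
$$\|z'-Z_i\|\ge\rho/\lambda\qquad\text{and}\qquad\|f(z')-f(Z_i)\|\le K/n .$$

Condition on $Z_i$ and fix a net point $z'$ at distance at least $\rho/\lambda$. By Lemma 2, $(\theta(Z_i),\theta(z'))$ has density at most $1+K\rho^{-k}$. For each value of $\theta(z')$, the second inequality confines $\phi(\theta(Z_i))$ to a ball of radius $K/n$. The phases that achieve this with $|\phi'|>\kappa$ in every coordinate have measure $O(n^{-k})$, since $\phi$ has finitely many monotone arcs.

A union bound shows that $\mathcal G$ and $\|\hat z_i-Z_i\|>2\rho/\lambda$ occur together with probability $O(\lambda^dn^{d-k})=o(1)$. By (5), with probability at least $1-\varepsilon-o(1)$, the event $\mathcal G$ holds and
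$$\hat z_i=Z_i+y_i/\lambda,\qquad\|y_i\|\le K/n\qquad\text{for all }i .$$

*Step 3 (Reading the residuals).* On this event, Taylor expansion gives, uniformly,
$$n\big(X_i-f(\hat z_i)\big)=J(w_0,Z_i)\xi-nM_iy_i+o(1).$$
Let $N_i$ be the orthogonal projector onto $(\operatorname{Im}M_i)^\perp$, and let $\Gamma$ stack the matrices $N_iJ(w_0,Z_i)$. Evaluating these matrices at $\hat z_i$ changes them by $o(1)$, because $\theta(\hat z_i)-\theta(Z_i)=O(1/n)$. The attacker thus obtains both $\Gamma$ and $\Gamma\xi$ up to $o(1)$.

If $u=(u_i)$ with $u_i\perp\operatorname{Im}M_i$, then $\|\Gamma^\top u\|=\|A^\top u\|\ge\kappa\|u\|$. So $\Gamma$ has rank $cm$, and its nonzero singular values are at least $\kappa$. Its estimate has rank at most $cm$, so the two pseudoinverses differ by $o(1)$. With $\Pi=\Gamma^+\Gamma$, the attacker can compute $\langle e,\Pi\xi\rangle+o(1)$.

*Step 4 (Choosing the canary).* By (4) and Lemma 1, $\Pi$ converges in law to an orthogonal projector $\Pi_\infty$ of rank $cm$. This limit is independent of $\xi$, and its law does not depend on $e$ or $\varepsilon$. Take $e$ to be a top eigenvector of $\mathbb E\Pi_\infty$. Since this matrix has trace $cm$, we have $\mathbb E\|\Pi_\infty e\|^2\ge cm/P$.

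Apply a Lipschitz test with values in $[0,1]$ to the attacker's statistic. Let $n\to\infty$, then $\varepsilon\to0$, and finally let the test converge pointwise to the indicator of $(0,\infty)$. By (1),
$$\liminf_n\operatorname{Adv}_m(D_+,D_-)\ge\mathbb E\big[2\Phi(\mu\|\Pi_\infty e\|/2)-1\big]\ge a_\mu\,\mathbb E\|\Pi_\infty e\|\ge a_\mu\frac{cm}{P}.$$
The last two inequalities use concavity of $\Phi$ on $[0,\infty)$ and $\|\Pi_\infty e\|\le1$. $\square$

### A.4 Proof of Theorem 3

For the seeds it suffices to take $m=m_*$, since every release belongs to a subset of that size. For $i\ne j$, let $V_{ij}\subset(\mathbb R^k)^m$ consist of the vectors with some $u$ in block $i$, $-u$ in block $j$, and zero elsewhere.

Call $(w,Z)$ *regular* if:

- the $z_i$ are distinct;
- every subtuple of size $s$ has Jacobian rank $r_s$;
- $\operatorname{Im}J_Z(w)$ contains no $V_{ij}$.

Call it *admissible* if, in addition, no coordinate of any $\phi'(\theta(z_i))$ vanishes. Both conditions are open.

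*Step 1 (Almost every pair is regular).* Only the third condition needs proof, and only for $m\ge2$. Suppose that it fails on a set of positive measure. By analyticity and symmetry, $\operatorname{Im}J_Z(w)$ then contains every $V_{ij}$ for almost every $(w,Z)$. It therefore contains all vectors whose blocks sum to zero.

Projecting onto one block gives $r_1=k$. Hence $\sum_iJ(w,z_i)$ is surjective for a suitable $w$ and suitable equal points $z_i$, and so it is surjective almost everywhere. Together these facts give $\operatorname{Im}J_Z(w)=\mathbb R^{km}$, which contradicts $r_m<cm$.

Now fix $b$ and a regular $(w,Z)$. This pair is admissible for almost every $B$. A *competitor* is an admissible $(w',Z')$ that produces the same releases and has $Z'\ne Z$. We show that almost every $B$ admits none.

Let $S$ be the set of indices $i$ with $z_i'\in\{z_1,\dots,z_m\}$, and write $z_i'=z_{\pi(i)}$ for $i\in S$. The map $\pi$ is injective. There are finitely many choices of $(S,\pi)$, so fix one, and put $s=|S|$.

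*Step 2 (Competitors with a new seed).* Suppose that $s<m$. By Fubini's theorem, we may restrict $B$ to an affine space $\mathfrak B$ on which $B\psi(z_1),\dots,B\psi(z_m)$ are fixed. The releases $x_i$ are then fixed too.

The equations $f_{w'}(z_i')=x_i$ for $i\in S$ involve only $w'$. Their solutions with Jacobian rank $r_s$ form a manifold $\mathcal W$, whose tangent space is the kernel of that Jacobian. Consider
$$\Xi\big(w',(z_i')_{i\notin S},B\big)=\big(f_{w'}(z_i')-x_i\big)_{i\notin S}.$$
Its domain is the open subset of $\mathcal W\times(\mathbb R^d)^{m-s}\times\mathfrak B$ on which $(w',Z')$ is admissible and the new seeds avoid $z_1,\dots,z_m$.

By (b) and admissibility, the derivative of $\Xi$ in $B$ is surjective. By parametric transversality, zero is a regular value of $\Xi(\cdot,\cdot,B)$ for almost every $B\in\mathfrak B$. However, by (2), the derivative in the remaining variables has rank at most
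$$(r_m-r_s)+d(m-s)\le(m-s)\Big(\frac{r_m}{m}+d\Big)<k(m-s).$$
Thus $\Xi(\cdot,\cdot,B)$ has no zeros for almost every $B$.

*Step 3 (Permuted seeds).* Suppose that $s=m$, so $\pi$ is a permutation other than the identity. Put $u_i=\phi(\theta(z_i))$. By (b), the vector $(u_i)_i$ has a density. A competitor satisfies
$$\big(g_{w'}(z_{\pi(i)})-g_w(z_i)\big)_i=\big(u_i-u_{\pi(i)}\big)_i .$$
The right side has a density on a linear space $V$. This space contains $V_{i,\pi(i)}$ for every $i$ with $\pi(i)\ne i$.

As $w'$ ranges over the points with $(w',Z')$ regular, the left side ranges over countably many submanifolds, by the constant rank theorem. None of their tangent spaces contains $V$. Each therefore meets $V$ locally inside a hypersurface of $V$. So the equation has a regular solution with probability zero.

*Step 4 (Measurability).* The tuples $(b,B,w,Z)$ that admit a competitor form a projection of a locally closed set. This projection is $\sigma$-compact, which justifies the uses of Fubini's theorem. Hence almost every tuple is admissible and has no competitor.

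Choose increasing compact sets of such tuples whose union has full measure. On this union the view determines $Z$. The induced map is continuous on the image of each compact set, so it is Borel.

*Step 5 (Recovering the function).* Once the seeds are known, subtracting the branch reveals each $g_w(z_i)$. Let $p=\max_jr_j$. Almost surely, the Jacobian at the first $m_\dagger$ seeds has rank $p$. The weights that give the same values and the same rank at these seeds form a manifold with countably many components.

A tangent vector to this manifold at $w'$ lies in the kernel of $J(w',z)$ for every $z$, since otherwise one more seed would raise the rank above $p$. Thus $g_{w'}$ is a single function on each component, and only countably many candidate functions remain. Each incorrect candidate agrees with $g_w$ only on a null set, so seed number $m_\dagger+1$ almost surely excludes them all. Measurability follows as in Step 4.

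The view determines $g_w$, and it can be simulated from $g_w$ without access to the data. By post-processing in both directions, the two tradeoff curves are equal. $\square$

## B LIMITATIONS AND FUTURE WORK

Our results concern complete outputs with $k>d$. They do not address the scalar-score inequalities of Ge et al. (2026) for a prescribed score, or decoders that inject fresh noise into every output coordinate. Theorems 1–3 use the frozen branch, and some such perturbation is needed in Theorem 3: a linear generator is unchanged when its seeds and weights are rotated together.

Theorems 1 and 2 are asymptotic in $n$ and leave open the critical window $\lambda^d\asymp n^{k-d}$. The recovery in Theorem 3 is information-theoretic and uses exact outputs. For fixed $n$ and $\lambda$, sufficiently fine rounding changes the advantage arbitrarily little, but we do not bound the precision or the computation required.
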